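# Interval verification is coNP-hard for well-conditioned almost linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of proving that the complementarity problem $x\ge0$, $l(x)\ge0$, $x^Tl(x)=0$ has a solution. Here $l(x)=(I-B)x+\Phi(x)$, the rational matrix $B$ has zero diagonal, and the increasing diagonal mapping $\Phi$ is known through interval evaluations of $\Phi$ and $\Phi'$. For $\rho(|B|)<1$, Alefeld and Wang obtained an enclosure from one linear system. We show that the bound 1 is sharp. Unless $\mathsf P=\mathsf{NP}$, a guaranteed enclosure, of whatever width, can be found in polynomial time for all P-matrices $I-B$ with $\rho(|B|)\le\sigma$ exactly when $\sigma\le1$. For $\sigma>1$ there are not even short certificates, unless $\mathsf{NP}=\mathsf{coNP}$. The hard problems have a unique, degenerate solution and an error bound independent of the dimension, and the single-step method solves them with convergence factor $1/2$. The construction also shows that every class between the P-matrices and the Q-matrices is coNP-hard to recognize. For arbitrary matrices we prove that checking an enclosure for a linear problem with an interval right-hand side is $\Pi_2^p$-complete, and so is recognizing Q-matrices.

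*Mathematics Subject Classification (2020):* 90C33, 65G20, 68Q17

*Keywords:* Almost linear complementarity problem, verification of solutions, interval analysis, H-matrix, P-matrix, Q-matrix, computational complexity.

## 1 Introduction

Let $M$ be a real $n\times n$ matrix and let $\Phi(x)=(\varphi_i(x_i))$ be a diagonal mapping with increasing components. The almost linear complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad l(x):=Mx+\Phi(x)\ge0,\qquad x^Tl(x)=0. \tag{1}$$

Equivalently, $\min\{x,l(x)\}=0$. To verify a solution means to compute an interval vector which is guaranteed to contain one.

If the diagonal of $M$ is positive, we may scale the rows so that $M=I-B$, where $B$ has zero diagonal. Then $M$ is an H-matrix iff the spectral radius $\rho(|B|)$ is less than one. In this case verification is cheap.

**Theorem 1** *Let $\rho(|B|)<1$, and let $\Phi'$ have an interval arithmetic evaluation. Then (1) has exactly one solution. It lies in $[0,r]$, where $(I-|B|)r=\max\{0,-\Phi(0)\}$.*

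This result is due to Alefeld and Wang [4], who also give an iteration which shrinks the enclosure to the solution.

Existence, uniqueness and Lipschitz stability of the solution persist for all P-matrices. For smooth equations, a well-conditioned solution can always be verified: the Krawczyk test succeeds near every zero with a nonsingular Jacobian, once the approximation and the evaluations are accurate enough. See [15]. For (1) this reasoning breaks down at *degenerate* solutions, where $x_i=l_i(x)=0$ for some indices. The general tests in [2] and [3] treat such indices by interval slopes, and they are only sufficient. This raises the question of whether a better test could verify every well-conditioned problem (1) at a reasonable cost.

We show that no such test exists unless $\mathsf P=\mathsf{NP}$. The result concerns procedures which know $M$ exactly and know $\Phi$ through interval evaluations of arbitrary accuracy. For every $\sigma>1$ we exhibit P-matrices with $\rho(|B|)\le\sigma$ for which the error is at most a constant times the residual, and for which $O(\log(1/\varepsilon))$ sweeps of the single-step method reduce the error by the factor $\varepsilon$. The constants depend only on $\sigma$. Nevertheless it is coNP-hard to produce any guaranteed enclosure. For P-matrices with $\rho(|B|)\le1$ polynomial time suffices. These facts are proved in theorems 2 and 3. In theorem 4 we drop all assumptions on $M$ and determine the exact complexity of checking an enclosure for a linear problem with an interval right-hand side.

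Several sufficient conditions for solvability are known to be hard to check. This holds for the regularity of an interval matrix [14], the P-property [7] and strict semimonotonicity [18]. These results do not answer our question, since a procedure may prove existence without establishing any such condition. See example 1. What is needed is the hardness of separating P-matrices from matrices for which existence actually fails. To our knowledge neither this separation nor the exact complexity of recognizing Q-matrices has been published before.

The principle that inexact evaluations can verify only those solutions which survive perturbations is well known. See [8] and [15]. We also use the translation of circuits with maximum gates into complementarity problems, as in [12], and the connection between contracting linearizations and P-matrices, as in [9]. Our nonexistence argument is a concrete form of the theorem in [1] that, for a $\mathrm P_0$-matrix, a nonzero solution of the homogeneous problem excludes the Q-property. The main new ingredient is the mapping in lemma 3.

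## 2 Preliminaries and Notation

Inequalities, absolute values, minima and maxima are taken componentwise. By $\|\cdot\|$ we denote the maximum norm and the row sum norm. The letter $\Theta$ always stands for a diagonal matrix with diagonal elements $\theta_i\in[0,1]$. We call $\Phi$ *admissible* if every $\varphi_i$ is continuously differentiable and nondecreasing on $[0,\infty)$.

A matrix is a P-matrix ($\mathrm P_0$-matrix) if all its principal minors are positive (nonnegative). It is a Q-matrix if (1) is solvable for every constant mapping $\Phi\equiv q$. The set of $q$ for which (1) is solvable is a finite union of polyhedral cones and is therefore closed. See [6].

The determinant of $I-\Theta+\Theta M$ is affine in each $\theta_i$. For $\theta_i\in\{0,1\}$ its values are the principal minors of $M$, the empty minor being 1. Hence, for a P-matrix, the constant

$$\kappa(M)=\max_\Theta\|(I-\Theta+\Theta M)^{-1}\|$$

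of Chen and Xiang [5] is finite. If the elements of $M$ are rational with common denominator $d$, Cramer's rule gives

$$\kappa(M)\le\bar\kappa(M):=n\,d^{\,n}(1+\|M\|)^n. \tag{2}$$

The error bound of [5] carries over to (1).

**Lemma 1** *Let $M$ be a P-matrix and let $\Phi$ be admissible. Then (1) has a unique solution $x^*$, and*

$$\|x-x^*\|\le\kappa(M)\,\|\min\{x,l(x)\}\|\qquad\text{for all }x\ge0. \tag{3}$$

**Proof** There is a $c>0$ with $\max_i(x_i-y_i)(l_i(x)-l_i(y))\ge c\|x-y\|^2$ for all $x,y\ge0$. For continuous mappings with this property, existence and uniqueness are proved in [13].

Put $e=x-x^*$. Then $l(x)-l(x^*)=(M+E)e$ with a diagonal matrix $E\ge0$. A difference of two minima lies between the differences of the corresponding arguments. Therefore

$$\min\{x,l(x)\}=(I-\Theta+\Theta E+\Theta M)e=(I+\Theta E)(I-\Theta'+\Theta'M)e$$

for some $\Theta$, where $\Theta'=(I+\Theta E)^{-1}\Theta$. This implies (3). □

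Write $M=I-B$. Let $\psi_i(t)=0$ for $t\le\varphi_i(0)$, and otherwise let $\psi_i(t)$ be the positive root $y$ of $y+\varphi_i(y)=t$. All difference quotients of $\psi_i$ lie in $[0,1]$, and (1) is equivalent to

$$x_i=\psi_i((Bx)_i),\qquad i=1,\dots,n. \tag{4}$$

For $\varphi_i\equiv q_i$ we have $\psi_i(t)=\max\{0,t-q_i\}$. If $B$ has zero diagonal, the single-step (Gauss–Seidel) method is

$$x_i^{k+1}=\psi_i\Big(\sum_{j<i}b_{ij}x_j^{k+1}+\sum_{j>i}b_{ij}x_j^k\Big),\qquad i=1,\dots,n. \tag{5}$$

We denote by $\mathcal P(\sigma)$ the class of rational P-matrices $I-B$ for which $B$ has zero diagonal and $\rho(|B|)\le\sigma$. The *well-conditioned* subclass $\mathcal W(\sigma,C)$ consists of those $M\in\mathcal P(\sigma)$ for which

$$\|M\|\le C,\qquad\kappa(M)\le C,\qquad\|x^k-x^*\|\le C\,2^{-k}\|x^0-x^*\|. \tag{6}$$

The last inequality is required for the iterates (5), for every admissible $\Phi$ and every $x^0$.

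A *verification procedure* is an algorithm, in the bit model, whose input is a rational matrix $M$. It may ask for the range of any $\varphi_i$ or $\varphi_i'$ over any compact interval in $[0,\infty)$ with rational endpoints. Point intervals are allowed. The answer is the exact range, rounded outward to as many digits as the procedure requests. The procedure either gives up or returns a compact interval vector. For every $M$ and every admissible $\Phi$, a returned vector must contain a solution of (1). Its width is not restricted.

A procedure *handles* a class $\mathcal K$ if, for all $M\in\mathcal K$ and all admissible $\Phi$, it returns an interval vector in time polynomial in the bit length of $M$ and in $\log(2+\|\Phi(0)\|)$.

A procedure *with certificates* receives an additional string, which may contain approximate solutions, preconditioners, subdivisions or any other advice. A returned vector must be correct for every string. The procedure handles $\mathcal K$ if, for each of the problems above, some string leads to success within the time bound.

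A *formula* consists of $m$ clauses, each with three literals, in $N$ Boolean variables. We call it *far from satisfiable* if every assignment violates at least $m/9$ clauses. Håstad [10] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most the fraction $7/8+\varepsilon$ of the clauses can be satisfied. In particular, it is NP-hard to distinguish satisfiable formulas from formulas which are far from satisfiable.

## 3 Results

Let a formula be given. We denote literals by $\mu,\nu$ and their negations by $\bar\mu,\bar\nu$. For $\xi\in\mathbb R^N$ we put $\xi_\mu=\xi_k$ if $\mu$ is the $k$-th variable, and $\xi_\mu=-\xi_k$ if $\mu$ is its negation. Assignments are vectors $s\in\{-1,1\}^N$, where 1 means true.

Our first aim is a mapping which fixes every satisfying assignment, but whose linearizations all contract if the formula is far from satisfiable. For a vector $y=(y_\mu)$ with $2N$ independent components we define

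$$h(y)=\frac1{4m}\sum_{c}\Big(\max_{\mu\in c}y_\mu+\sum_{\mu\in c}\max\{y_\mu,y_{\bar\mu}\}\Big), \tag{7}$$

where $c$ runs through the clauses. Thus $h$ is the mean of $4m$ maxima. It is increasing and satisfies $h(t,\dots,t)=t$. If $s$ satisfies the formula, then $h((s_\mu)_\mu)=1$.

**Lemma 2** *Let the formula be far from satisfiable, and let $\beta\ge0$. Suppose that $y_\mu\le1$, $y'_\mu\le1$ and $y_\mu+y'_{\bar\mu}\le2(1-\beta)$ for all $\mu$. Then*

$$h(y)+h(y')\le2(1-\beta/72).$$

**Proof** Let $S=\{\mu:y_\mu>1-\beta\}$ and $S'=\{\mu:y'_\mu>1-\beta\}$. By assumption, $\mu\in S$ excludes $\bar\mu\in S'$. Call a variable good if each of $S$ and $S'$ contains at least one of its two literals. If $\mu\in S$ belongs to a good variable, then $\bar\mu\notin S'$, hence $\mu\in S'$, and hence $\bar\mu\notin S$. We can therefore choose an assignment which makes true all literals in $S$ that belong to good variables.

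Consider a clause $c$ which is violated by this assignment. If it contains a variable which is not good, then the maximum over the two literals of this variable is at most $1-\beta$ for $y$ or for $y'$. Otherwise no literal of $c$ lies in $S$, so that $\max_{\mu\in c}y_\mu\le1-\beta$. In both cases one of the eight maxima belonging to $c$ in $h(y)+h(y')$ is at most $1-\beta$. There are at least $m/9$ such clauses, and no maximum exceeds 1. Hence $h(y)+h(y')\le2-\beta/36$. □

We define $T:\mathbb R^N\to\mathbb R^N$ by computing, separately for each $j$,

$$\left.\begin{aligned}
z_{\mu\nu}&=\max\{\min\{\xi_j,\xi_\mu\},\,\min\{-\xi_j,-\xi_\nu\}\}&&(\mu\text{ unnegated, all }\nu),\\
z_{\bar\mu\bar\nu}&=-z_{\mu\nu}&&(\mu\text{ unnegated, all }\nu),\\
y_\mu&=-h\big((-z_{\mu\nu})_\nu\big)&&(\text{all }\mu),\\
T_j(\xi)&=h(y).
\end{aligned}\right\} \tag{8}$$

We regard (8) as a circuit made of sign changes, arithmetic means and *gates*. A gate forms the maximum or the minimum of two numbers. Each path through the circuit meets at most six gates.

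In a *relaxed evaluation* every gate may return an arbitrary number between its two arguments. The second line of (8) contains no gate, so it remains valid in every relaxed evaluation. Multiplying all values of a relaxed evaluation by a real number gives another relaxed evaluation.

**Lemma 3** *The mapping $T$ is positively homogeneous and nonexpansive in the maximum norm. Let $\tau$ be the output of a relaxed evaluation with input $\xi$. Then $\|\tau\|\le\|\xi\|$. Moreover:*

*(a) If $s$ satisfies the formula, then $T(s)=s$.*

*(b) If the formula is far from satisfiable, then $\|\tau\|\le(1-72^{-2})\|\xi\|$.*

**Proof** The first statements hold for each operation of the circuit and are preserved under composition.

(a) Let $\xi=s$. If $s_j=1$, then $z_{\mu\nu}=s_\mu$ for all $\mu,\nu$. It follows that $y_\mu=s_\mu$ and $T_j(s)=1$. If $s_j=-1$, then $z_{\mu\nu}=-s_\nu$ for all $\mu,\nu$. It follows that $y_\mu=-h((s_\nu)_\nu)=-1$ and $T_j(s)=-1$.

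(b) We may assume $\|\xi\|=1$. Fix $j$, and let $z,y$ denote the relaxed values. Then $|z_{\mu\nu}|\le1$. Put $Y_\mu=h((z_{\mu\nu})_\nu)\le1$. A relaxed gate never returns more than its larger argument. Hence $y_\mu\le Y_\mu$ and $\tau_j\le h(Y)$.

Since $z_{\mu\nu}+z_{\bar\mu\bar\nu}=0$, lemma 2 applies with $\beta=1$ to the rows $\mu$ and $\bar\mu$ of $z$. It gives

$$Y_\mu+Y_{\bar\mu}\le2(1-1/72)\qquad\text{for all }\mu.$$

Now we apply lemma 2 to the pair $Y,Y$ with $\beta=1/72$ and obtain $\tau_j\le h(Y)\le1-72^{-2}$. Changing the signs of all values gives the same bound for $-\tau_j$. □

To turn a circuit into a matrix, we build $B$ row by row. By the *row* of a variable $x_i$ we mean the linear form $(Bx)_i$. Given two linear forms $a,b$ in the variables, a gate introduces a new variable $x_i$ and a new form as follows:

$$\left.\begin{aligned}
a\vee b&:=a+x_i,&&\text{where }(Bx)_i=b-a,\\
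a\wedge b&:=a-x_i,&&\text{where }(Bx)_i=a-b.
\end{aligned}\right\} \tag{9}$$

Sign changes and means are applied directly to the forms. If $x$ satisfies the $i$-th equation of (4) with $\varphi_i\equiv q_i$, then at $x$

$$a\vee b=\max\{a,b-q_i\},\qquad a\wedge b=\min\{a,b+q_i\}. \tag{10}$$

If instead $x_i=\theta_i(Bx)_i$, then either form has the value $(1-\theta_i)a+\theta_ib$. This is a relaxed gate.

**Theorem 2** *For every $\sigma>1$ there are a constant $C=C(\sigma)$ and a polynomial time algorithm which assigns to each formula a rational $\mathrm P_0$-matrix $M=I-B$, where $B$ has zero diagonal and $\rho(|B|)\le\sigma$, such that the following holds.*

*(a) If the formula is far from satisfiable, then $M\in\mathcal W(\sigma,C)$.*

*(b) If the formula is satisfiable, then $M$ is not a Q-matrix.*

**Proof** *Construction.* Let $L=72^2$, so that $(1-72^{-2})^L<1/2$. An integer $K\ge1$ will be fixed below. The components of $x$ are, in this order:

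1. Variables $v_0,\dots,v_N$, whose rows are zero.
2. For $k=1,\dots,K$, variables $u^+_{j,k},u^-_{j,k}$ $(j=1,\dots,N)$ with the rows $u^+_{j,k-1},u^-_{j,k-1}$, respectively. We put $\xi_j=u^+_{j,K}-u^-_{j,K}$.
3. The gate variables (9) of the circuit for the $L$-fold composition $T^L$ with input $\xi$, in the order of evaluation. Let $\tau_j$ be the output forms, and put $\eta_j=\tau_j+v_j-v_0$.
4. Variables $u^+_{j,0}$ with the rows $\eta_j$, followed by variables $u^-_{j,0}$ with the rows $u^+_{j,0}-\eta_j$.

For fixed $K$ this takes polynomial time. We have $B=B_1+B_2$, where $B_1$ is strictly lower triangular and the strictly upper triangular matrix $B_2$ consists of the rows of the $u^\pm_{j,1}$.

*Spectral radius.* Measure a form by the sum of the absolute values of its coefficients. A gate increases this quantity by at most one, and means do not increase it. Hence $\|B\|\le C_0$ with an absolute constant $C_0\ge1$.

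We give the $v_j$ and the $u^\pm_{j,K}$ the level 0, and a gate variable the level equal to its depth in the circuit. The $u^+_{j,0}$ and $u^-_{j,0}$ get the levels $6L+1$ and $D:=6L+2$. Every row in groups 3 and 4 involves only variables of a lower level.

Choose $K$ with $\sigma^K\ge C_0^D$. Let the positive vector $\omega$ have the component $\sigma^{K-k}$ for $u^\pm_{j,k}$, $1\le k\le K$, and the component $C_0^{\,r}$ for a variable of level $r$. Then $|B|\omega\le\sigma\omega$, and so $\rho(|B|)\le\sigma$.

Furthermore, $(\Theta B_1)^{K+D+1}=0$. The Neumann series therefore gives $\|(I-\Theta B_1)^{-1}\|\le C_1$ for all $\Theta$, where $C_1\ge1$ depends only on $\sigma$.

*Linearizations.* Put

$$G_\Theta=(I-\Theta B_1)^{-1}\Theta B_2,\qquad |x|_*=\max_j\big(|u^+_{j,0}|+|u^-_{j,0}|\big).$$

Let $\lambda=1/2$ if the formula is far from satisfiable, and $\lambda=1$ otherwise. Consider $x'=G_\Theta x$, that is, $x'=\Theta(B_1x'+B_2x)$, and evaluate all forms at $x'$.

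Group 1 gives $v=0$, and group 2 gives $\|\xi\|\le|x|_*$. Group 3 is a relaxed evaluation, so $\|\eta\|\le\lambda\|\xi\|$ by lemma 3. In group 4 we have

$$u^+_{j,0}=\theta\eta_j,\qquad u^-_{j,0}=-\theta'(1-\theta)\eta_j$$

with $\theta,\theta'\in[0,1]$, and therefore $|x'|_*\le\|\eta\|$. Altogether $|G_\Theta x|_*\le\lambda|x|_*$. Since also $\|G_\Theta x\|\le C_1|x|_*$ and $|x|_*\le2\|x\|$, we obtain

$$\|G_{\Theta_k}\cdots G_{\Theta_1}\|\le2C_1\lambda^{k-1} \tag{11}$$

for all $k\ge1$ and all $\Theta_1,\dots,\Theta_k$. In particular $\rho(G_\Theta)\le\lambda$. From

$$I-\Theta+\Theta M=(I-\Theta B_1)(I-G_\Theta) \tag{12}$$

it follows that $\det(I-\Theta+\Theta M)=\det(I-G_\Theta)\ge0$. Thus $M$ is a $\mathrm P_0$-matrix.

*Part (a).* Here $\lambda=1/2$, so these determinants are positive and $M$ is a P-matrix. By (11) and (12), $\kappa(M)\le C_1(1+4C_1)$. Subtracting (4) from (5) gives $x^{k+1}-x^*=G_{\Theta}(x^k-x^*)$, where $\Theta$ depends on $k$ and consists of difference quotients of the $\psi_i$. By (11), $\|x^k-x^*\|\le4C_12^{-k}\|x^0-x^*\|$. Hence (6) holds with $C=\max\{1+C_0,\,C_1(1+4C_1)\}$.

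*Part (b).* Let $s$ satisfy the formula, and let $\Phi$ vanish in groups 2, 3 and 4. We claim that

$$\text{no solution of (1) satisfies }s_j(v_j-v_0)>0\text{ for all }j=1,\dots,N. \tag{13}$$

At a solution, (4) and (10) give $\tau=T^L(\xi)$ and $u^\pm_{j,k}=\max\{0,\pm\eta_j\}$ for all $k$. Consequently

$$\xi_j=T^L_j(\xi)+v_j-v_0. \tag{14}$$

Let $R\ge\|\xi\|$, and choose $j$ such that $s_j\xi_j$ is minimal. By lemma 3, $T^L$ is nonexpansive and fixes $Rs$. Therefore

$$R-s_jT_j^L(\xi)\le\|Rs-T^L(\xi)\|\le\|Rs-\xi\|=R-s_j\xi_j .$$

Together with (14) this gives $s_j(v_j-v_0)\le0$, which proves (13).

Now let the components of $\Phi$ belonging to $v_0$ and $v_j$ be the constants $-1$ and $-1-s_j$. A solution would have $v_0=1$ and $v_j=1+s_j$, contrary to (13). □

**Corollary 1** *Every class of matrices which contains all P-matrices and consists of Q-matrices is coNP-hard to recognize.* □

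We can now answer the question from the introduction.

**Theorem 3** *(a) There is a verification procedure which handles $\mathcal P(1)$.*

*(b) Let $\sigma>1$, and let $\mathcal K$ be a class of rational P-matrices containing $\mathcal W(\sigma,C(\sigma))$, for instance $\mathcal K=\mathcal P(\sigma)$. Then $\mathcal K$ is handled by a verification procedure iff $\mathsf P=\mathsf{NP}$. It is handled by a verification procedure with certificates iff $\mathsf{NP}=\mathsf{coNP}$.*

**Proof** Once $M$ has been shown to be a P-matrix, (2) and (3) with $x=0$ give $\|x^*\|\le\bar\kappa(M)\|\Phi(0)\|$. This yields an enclosure in polynomial time.

(a) Check that $B=I-M$ has zero diagonal, and find the irreducible diagonal blocks of its block triangular form. For each block $A$, test whether $\det(I-A)>0$, and test by linear programming whether $|A|\omega\le\omega$ has a positive solution. By the Perron–Frobenius theorem every $M\in\mathcal P(1)$ passes these tests.

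Conversely, suppose that they are passed. Then every proper principal submatrix of $|A|$ has spectral radius less than one, so the corresponding minor of $I-A$ is positive. Hence all the blocks $I-A$, and with them $M$, are P-matrices.

(b) The P-property belongs to $\mathsf{coNP}$. It can therefore be decided in polynomial time if $\mathsf P=\mathsf{NP}$, and it has short certificates if $\mathsf{NP}=\mathsf{coNP}$. This proves the two "if" statements.

For the converse, take the matrix of theorem 2. Let $\Phi^0$ have the component $t^3-1$ for each of $v_0,\dots,v_N$, and let its other components vanish. All questions about $\Phi^0$ can be answered in polynomial time. If the formula is far from satisfiable, then $M\in\mathcal K$, and the procedure succeeds on $(M,\Phi^0)$ within its time bound.

Suppose that $s$ satisfies the formula and that some run on $(M,\Phi^0)$ returns an interval vector. The real root $\alpha\approx0.68$ of $t+t^3-1$ is irrational. Hence there is a compact interval $J\subset(0,\infty)$ with $\alpha$ in its interior which contains no endpoint of the finitely many intervals used in this run. Choose a smooth function $\chi$ with support in $J$ and $\chi(\alpha)=1$. For $j=1,\dots,N$, replace the component belonging to $v_j$ by

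$$\varphi(t)=t^3-1-\varepsilon s_j\chi(t).$$

For small $\varepsilon>0$ we have $\varphi'>0$ and $\varphi''>0$ on $J$. Thus the new mapping is admissible, and $\varphi$ and $\varphi'$ are increasing on $[0,\infty)$. Their ranges are determined by their values at the endpoints, so all answers in the run remain the same. The procedure therefore returns the same interval vector for the new problem.

A solution of the new problem has $v_0=\alpha$, and $v_j$ is the root of the increasing function $t+\varphi(t)$. This function has the value $-\varepsilon s_j$ at $\alpha$. Hence $s_j(v_j-v_0)>0$ for all $j$. By (13) there is no solution, and we have a contradiction.

Running the procedure on $(M,\Phi^0)$ up to its time bound thus distinguishes the two kinds of formulas. By Håstad's theorem, $\mathsf P=\mathsf{NP}$. If certificates are allowed, a short successful run exists for formulas which are far from satisfiable, and none exists for satisfiable formulas. Then $\mathsf{coNP}\subseteq\mathsf{NP}$, and the two classes coincide. □

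**Remark 1** The lower bound uses only the cubic mapping $\Phi^0$. It remains true if the ranges are supplied without rounding, and if the procedure has to be correct only for $\mathrm P_0$-matrices. Accurate approximations do not help: the solution has $v_0=\dots=v_N=\alpha$, and all its other components are zero and degenerate.

**Remark 2** Access to the program which evaluates $\Phi$ does not help in general either. Let $s$ be the first satisfying assignment, or $s=0$ if there is none. Use the constants $-1$ for $v_0$ and $-1-2^{-2^N}s_j$ for $v_j$. A short program encloses them to within $2^{-k}$ in time polynomial in $k$ and the length of the formula, because it has to search for $s$ only when $k\ge2^N$. The problem has no solution if the formula is satisfiable, and it is well-conditioned if the formula is far from satisfiable.

On the other hand, theorem 3 says nothing about symbolic computation with exact algebraic data. For rational $M$ and $q$, for example, a rational solution can be checked by substitution.

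**Remark 3** Håstad's theorem serves only to make the constants independent of the dimension. For an arbitrary unsatisfiable formula, lemmas 2 and 3 hold with $8m$ in place of 72. With $L=1$, the construction then gives a P-matrix with $\kappa(M)=O(m^2)$. So corollary 1 needs only the NP-completeness of 3-SAT.

Without assumptions on $M$, verification lies one level higher in the polynomial hierarchy. This is already true in the linear case, if the right-hand side is an interval vector.

**Theorem 4** *For rational data the following problems are $\Pi_2^p$-complete.*

*(i) Given $M$ and interval vectors $[q]$ and $[x]$, decide whether for every $q\in[q]$ problem (1) with $\Phi\equiv q$ has a solution in $[x]$.*

*(ii) Given $M$, decide whether it is a Q-matrix.*

**Proof** If (1) is solvable for $q$, then $q$ is a nonnegative combination of complementary columns of $(I,-M)$. By Carathéodory's theorem these columns may be taken linearly independent. Completing them to a basis by columns of $I$ and applying Cramer's rule, we find a solution with $\|x\|\le\bar\kappa(M)\|q\|$, where $\bar\kappa$ is defined as in (2). By homogeneity, (ii) is therefore the special case $[q]=[-1,1]^n$, $[x]=[0,\bar\kappa(M)]^n$ of (i). It suffices to show that (i) belongs to $\Pi_2^p$ and that (ii) is $\Pi_2^p$-hard.

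*Membership.* Choose for each $i$ one of the equations $x_i=0$ and $l_i(x)=0$. The vectors $q$ with a solution in $[x]$ obeying this choice form a polyhedron. As a projection of an explicitly given polyhedron, it is described by inequalities each of polynomial bit length.

Suppose that some $q\in[q]$ lies in none of these $2^n$ polyhedra, and select a violated inequality for each of them. The resulting system of strict inequalities is solvable in $[q]$. It then has a solution in $[q]$ of polynomial bit length, since the size of a vertex does not depend on the number of inequalities. For both size estimates see [16, chapter 10]. So it is enough to ask whether, for all $q\in[q]$ of polynomial bit length, there is a choice whose linear system is feasible. This is a $\Pi_2^p$ condition.

*Construction.* Let a formula in two groups $u,w$ of Boolean variables be given, now with values in $\{0,1\}$. It is $\Pi_2^p$-complete to decide whether for every $u$ there is a $w$ which satisfies the formula. See [17]. For every $k$ we add the trivial clause "$w_k$ or not $w_k$".

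We introduce real variables $t,u_j,w_k$ and represent the literals by the forms $u_j$, $t-u_j$, $w_k$, $t-w_k$. Using (9), we join the literals of each clause by $\vee$ and the clauses by $\wedge$. Let $F$ be the resulting form. With further gates (9), we give the variables $u_j$, $w_k$ and $t$ the rows

$$t\wedge u_j,\qquad t\wedge(3w_k-t),\qquad4t-4F,$$

respectively. This defines $B$ and $M=I-B$.

Let $\Phi\equiv q$. By (4), the gate variables are continuous functions of $(t,u,w)$. After their elimination by (10), problem (1) reads

$$u_j=\max\{0,\min\{t,u_j+q_j'\}-q_j\}, \tag{15}$$

$$w_k=f_k(t,w_k):=\max\{0,\min\{t+a_k,\,3w_k-t+b_k\}\}, \tag{16}$$

$$t\ge0,\qquad g:=4F-3t+q_0\ge0,\qquad tg=0. \tag{17}$$

Here $q_0$, $q_j$ and $q_j'$ are the components of $q$ belonging to $t$, to $u_j$ and to the gate in the row of $u_j$. The constants $a_k,b_k$ are linear combinations of the two corresponding components for $w_k$.

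If $q_j'\ne q_j$, then (15) has exactly one solution, namely

$$u_j(t)=\hat u_j\max\{0,t-q_j\}, \tag{18}$$

where $\hat u_j=1$ for $q_j'>q_j$ and $\hat u_j=0$ for $q_j'<q_j$.

Let $F_0(t,u,w)$ be the value of $F$ when the gates form exact maxima and minima. This function is Lipschitz continuous and positively homogeneous. Suppose that $\hat u$ is Boolean and that the components of $\hat w$ lie in $\{0,\frac12,1\}$. Then $F_0(1,\hat u,\hat w)=1$ if $(\hat u,\hat w)$ is a satisfying Boolean assignment. In all other cases $F_0(1,\hat u,\hat w)\le\frac12$, because the trivial clauses have been added.

*The negative case.* Suppose that no $w$ completes $\hat u$ to a satisfying assignment. Take $q_j'=2\hat u_j-1$ and $q_0=-1$, and let all other components of $q$ vanish. For $t\ge0$, (18) and (16) give $u=t\hat u$ and $w_k\in\{0,t/2,t\}$. Hence $F\le t/2$ and $g\le-t-1<0$. So (17) fails, and $M$ is not a Q-matrix.

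*The positive case.* Suppose that every $\hat u$ can be completed. Since the set of solvable right-hand sides is closed, it suffices to treat vectors $q$ with $q_j'\ne q_j$ for all $j$. After substituting (18), $g$ becomes a continuous function of $t\ge0$ and $w$. For fixed $q$ it satisfies

$$g(t,w)=4F_0(t,t\hat u,w)-3t+O(1). \tag{19}$$

Assume that there is no solution. Then $g\ne0$ at every fixed point of $f(t,\cdot)$ with $t\ge0$, and $g<0$ at every fixed point of $f(0,\cdot)$. Given $R>0$, choose $R'$ greater than the supremum of $\|f(t,w)\|$ over $0\le t\le R$ and all $w$. Put

$$U_t=\{w:\ \|w\|<R',\ g(t,w)>0\}.$$

The set $\{(t,w):0\le t\le R,\ w\in U_t\}$ is bounded and relatively open, and there is no fixed point on its relative boundary. By the homotopy invariance of the Brouwer degree for varying domains [11, chapter 2], the degree of $w\mapsto w-f(t,w)$ on $U_t$ with respect to 0 does not depend on $t\in[0,R]$. For $t=0$ it is zero.

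For large $R$, equation (16) with $t=R$ has exactly the three solutions

$$0,\qquad(R-b_k)/2,\qquad R+a_k,$$

and $f_k(R,\cdot)$ is constant near the first and the third. Thus the fixed points have the form $R\hat w+O(1)$ with $\hat w_k\in\{0,\frac12,1\}$. By (19), such a point lies in $U_R$ iff $(\hat u,\hat w)$ is a satisfying Boolean assignment. There is at least one such point, and each has index $+1$, since $f(R,\cdot)$ is constant near it. So the degree for $t=R$ is positive. This contradiction shows that $M$ is a Q-matrix. □

## 4 Examples

Two small examples illustrate the difference between the P-property and verifiability.

**Example 1** Let $M=I+A$ with $A\ge0$, and let $\Phi\equiv q$. The mapping $x\mapsto\max\{0,-Ax-q\}$ takes $[0,r]$, $r=\max\{0,-q\}$, into itself. The inclusion test of [4], with $\Delta=I$, recognizes this at once and verifies a solution. The signs of the principal minors of $M$ play no role. For this reason a reduction which only destroys the P-property cannot give theorem 3.

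**Example 2** Let $\lambda$ be a rational parameter, and let

$$l(x)=\begin{pmatrix}1&0&0&0\\0&1&0&0\\1&-1&1&-\lambda\\0&0&-1&1\end{pmatrix}x+\begin{pmatrix}x_1^3-1\\x_2^3-1\\0\\0\end{pmatrix}.$$

Here $\rho(|B|)=\sqrt{|\lambda|}$. For every $\lambda$, the vector $(\alpha,\alpha,0,0)^T$ is a solution with two degenerate indices.

For $|\lambda|<1$ theorem 1 applies. For $\lambda=-1$ the matrix is a P-matrix but not an H-matrix, and the procedure of theorem 3(a) succeeds. For $\lambda=1$ every solution has $x_4=x_3$, and hence $l_3(x)=x_1-x_2$. An arbitrarily small decrease of $\varphi_2$ near $\alpha$ gives $x_2>x_1$ and removes all solutions. No verification procedure can succeed in this case.

In this example the two situations $\lambda=\pm1$ are told apart by one determinant. Theorem 2 shows that telling them apart becomes NP-hard under any bound $\rho(|B|)\le\sigma$ with $\sigma>1$, even when the favourable situation is uniformly well-conditioned.

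## References

[1] M. Aganagić, R. W. Cottle: A note on Q-matrices. Math. Programming 16, 374–377 (1979).

[2] G. E. Alefeld, X. Chen, F. A. Potra: Numerical validation of solutions of linear complementarity problems. Numer. Math. 83, 1–23 (1999).

[3] G. E. Alefeld, X. Chen, F. A. Potra: Numerical validation of solutions of complementarity problems: The nonlinear case. Numer. Math. 92, 1–16 (2002).

[4] G. Alefeld, Z. Wang: Verification of solutions for almost linear complementarity problems. Annals of the European Academy of Sciences (2005).

[5] X. Chen, S. Xiang: Computation of error bounds for P-matrix linear complementarity problems. Math. Programming 106, 513–525 (2006).

[6] R. W. Cottle, J.-S. Pang, R. E. Stone: The Linear Complementarity Problem. Academic Press, 1992.

[7] G. E. Coxson: The P-matrix problem is co-NP-complete. Math. Programming 64, 173–178 (1994).

[8] P. Franek, M. Krčál: Robust satisfiability of systems of equations. J. ACM 62, Article 26 (2015).

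[9] B. Gärtner, L. Rüst: Simple stochastic games and P-matrix generalized linear complementarity problems. Lecture Notes in Computer Science 3623, 209–220 (2005).

[10] J. Håstad: Some optimal inapproximability results. J. ACM 48, 798–859 (2001).

[11] N. G. Lloyd: Degree Theory. Cambridge University Press, 1978.

[12] R. Mehta: Constant rank bimatrix games are PPAD-hard. Proc. 46th ACM Symposium on Theory of Computing, 545–554 (2014).

[13] J. J. Moré: Coercivity conditions in nonlinear complementarity problems. SIAM Review 16, 1–16 (1974).

[14] S. Poljak, J. Rohn: Checking robust nonsingularity is NP-hard. Math. Control Signals Systems 6, 1–9 (1993).

[15] S. M. Rump: Verification methods: Rigorous results using floating-point arithmetic. Acta Numerica 19, 287–449 (2010).

[16] A. Schrijver: Theory of Linear and Integer Programming. Wiley, 1986.

[17] L. J. Stockmeyer: The polynomial-time hierarchy. Theoret. Comput. Sci. 3, 1–22 (1976).

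[18] P. Tseng: Co-NP-completeness of some matrix classification problems. Math. Programming 88, 183–192 (2000).
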